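# Ranking Against an Anchor: One Short Proof for Dual Encoders and Autoregressive Rankers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rozonoyer et al. (2026) separate two architectures for ranking. To order $k$ documents in every possible way, a Dual Encoder (DE) needs dimension linear in $k$, whereas Autoregressive Ranking (ARR) needs only constant dimension and a rank condition on its token embeddings. Their DE bound imports a theorem that counts distance permutations. Their rank condition takes a separate Radon-type argument.

We derive both from one lemma with a three-sentence proof. The idea is to fix one item, the *anchor*, and record only which items are ranked above it. The proof needs no counting, convexity, or VC dimension. It recovers the full result and gives the known sharp DE threshold $k-1$ in place of $\ln k!/(2\ln k)$.

## 1. Introduction

A ranking model can only learn orderings that its architecture can express. A **Dual Encoder (DE)** sorts documents by their distance from a query vector in $\mathbb R^n$. In **Autoregressive Ranking (ARR)**, each document has an identifier (docID) spelled in tokens, and documents are sorted by the probability that a language model generates their docIDs.

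The main theoretical result of Rozonoyer et al. (2026) compares the two. It has two parts.

1. A DE cannot realize all orderings of $k$ documents if $n<\ln k!/(2\ln k)$ (their Proposition 3.1).
2. An ARR with unrestricted hidden vectors realizes all positive distributions, or all orderings, over tokens or over token sequences, exactly when its token embedding matrix with a column of ones appended has full row rank (their Propositions 3.2 and 3.3, Corollary 3.1, and the discussion following them).

The rank condition does not involve $k$, so an ARR of constant dimension can rank a corpus of any size. This paper contributes a simpler proof of these known statements.

- **We obtain both impossibility results from one lemma.** Given a linear dependence among the embeddings, measured from the anchor, its signs say which items to put above the anchor and which below. That ordering and its reverse cannot both occur.
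- **We prove all the ARR statements in one cycle of implications.** Necessity of the rank condition is argued once, and the sequence-level statements are proved along the way.

## 2. Related Work

**Counting Rankings.** Cover (1967) counts the orderings of a point set induced by linear functions. Good and Tideman (1977) and Skala (2009) count those induced by distances. Rozonoyer et al. (2026) obtain their DE bound by comparing $k!$ with Skala's upper bound $k^{2n}$. *We exhibit two incompatible orderings, so no count is needed.*

**Convexity and VC Dimension.** The sharp threshold $k-1$ follows from the exact counts and has other proofs as well. Bogomolnaia and Laslier (2007) show that the $k$ cyclic shifts of one ordering already force it. Almendra-Hernández and Martínez-Sandoval (2021, Proposition 10) give a short proof of this from Helly's theorem. Wang et al. (2026) obtain the same lower bound for retrieving arbitrary subsets from the VC dimension of halfspaces and balls, and refine the inner-product case with Radon's theorem. *These are the shortest earlier routes we know, and Section 4 compares them with ours.*

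**Softmax Bottlenecks.** Yang et al. (2018) show that a low-rank softmax layer misses some distributions. Grivas et al. (2022) explain that it also misses some orderings of $m$ classes when the dimension is below $m-1$. Badreddine et al. (2026) give the same bound for link prediction and relate rankings to sign patterns.

**Borrowed Ideas.** Matching signs to the coefficients of a linear dependence is classical. It underlies Radon's theorem and the textbook bound on the VC dimension of halfspaces (Dudley, 1978; Shalev-Shwartz and Ben-David, 2014, Chapter 9), and Rozonoyer et al. use it for their rank condition. Log-odds against a fixed class are the baseline-category logits of statistics (Agresti, 2002). The step from tokens to sequences is the chain rule, as in hierarchical softmax (Morin and Bengio, 2005) and in Rozonoyer et al. *Our simplification is to apply the sign idea to score differences from one anchor, where it handles distances and logits together.*

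## 3. Ranking Capacity

Let $\mathcal Q$ be a set of queries and $\mathcal D$ a set of $k\ge2$ documents. Scores **realize** an ordering if they decrease strictly along it.

**Definition 3.1 (Complete Ranking Task).** A **complete ranking task** assigns an ordering of $\mathcal D$ to each query so that every ordering is assigned to some query. A model **solves** the task if, for each query, its scores realize the assigned ordering.

Both architectures are governed by the following lemma.

**Lemma 3.1 (Anchor Lemma).** *Give items $0,1,\dots,r$ the scores $s_i(u)=\langle x_i,u\rangle+b_i$, where $x_i\in\mathbb R^n$ and $b_i\in\mathbb R$. If every ordering is realized by some $u\in\mathbb R^n$, then $x_1-x_0,\dots,x_r-x_0$ are linearly independent.*

*Proof.* Suppose that $\sum_{i=1}^r h_i(x_i-x_0)=0$ with $h\neq0$. Then

$$\sum_{i=1}^r h_i\bigl(s_i(u)-s_0(u)\bigr)$$

does not depend on $u$. But this sum is positive for an ordering that puts the items with $h_i>0$ above item $0$ and the others below it, and negative for the reverse ordering. ∎

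The lemma also holds if ties are broken by a fixed priority order. Take as item $0$ the item that wins all ties. The two sums are then $\ge0$ and $\le0$, and one is nonzero, because an item with $h_i\ne0$ is above item $0$ in one of the two orderings.

### 3.1 Ranking via Dual Encoders

A DE of dimension $n$ consists of arbitrary maps $E_Q:\mathcal Q\to\mathbb R^n$ and $E_D:\mathcal D\to\mathbb R^n$. It gives the pair $(q,d)$ the score $-\|E_Q(q)-E_D(d)\|_2$.

**Proposition 3.1 (Exact DE Dimension for Complete Ranking).** *A DE of dimension $n$ can solve a complete ranking task if and only if $n\ge k-1$.*

*Proof.* ($\Rightarrow$) Let $x_0,\dots,x_{k-1}$ be the document embeddings. A query embedded at $u$ orders the documents in the same way as the scores

$$s_i(u)=\tfrac12\bigl(\|u\|^2-\|u-x_i\|^2\bigr)=\langle x_i,u\rangle-\tfrac12\|x_i\|^2 .$$

By Lemma 3.1, $\mathbb R^n$ contains $k-1$ linearly independent vectors.

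($\Leftarrow$) Work in the hyperplane $\{u\in\mathbb R^k:\sum_i u_i=1\}$, which embeds isometrically in $\mathbb R^n$. Let the $x_i$ be the standard basis vectors, so that $s_i(u)=u_i-\frac12$. Embed each query at a point whose coordinates are in the required order. ∎

Since $k!\le k^{k-1}$, we have $\ln k!/(2\ln k)\le(k-1)/2$. **Proposition 3.1 therefore implies the DE bound of Rozonoyer et al., with a factor of two to spare.**

### 3.2 Ranking via Autoregressive Rankers

Let $V=\{0,\dots,m-1\}$ be the docID tokens, where $m\ge2$ (a single token is trivial). Their embeddings $e_0,\dots,e_{m-1}\in\mathbb R^n$ are the rows of a matrix $E$, and we write $E'=[\,E\;\;\mathbf 1\,]$.

A context $c=(q,w)$ consists of a query $q$ and the string $w$ generated so far. With decoding constrained to $V$, the model turns a hidden vector $\varphi(c)\in\mathbb R^n$ into the next-token distribution

$$P(i\mid c)=\frac{\exp\langle e_i,\varphi(c)\rangle}{\sum_{j\in V}\exp\langle e_j,\varphi(c)\rangle}.$$

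The probability $P(w\mid q)$ of a string is the product of its next-token probabilities. We keep the **infinite-capacity** assumption of Rozonoyer et al.: $\varphi$ may be any function of the context. The ARR **can produce** a distribution or an ordering if some choice of $\varphi$ yields it.

**Proposition 3.2 (Arbitrary Distributions and Orderings).** *For any length $L\ge1$ and any infinite-capacity ARR, the following are equivalent.*

- *(a) $\operatorname{rank}(E')=m$.*
- *(b) The ARR can produce every strictly positive distribution on $V$.*
- *(c) The ARR can produce every strictly positive distribution on $V^L$.*
- *(d) The ARR can produce every ordering of $V^L$.*
- *(e) The ARR can produce every ordering of $V$.*

Appendix A.1 proves this by going once around the list. The equivalences of (a) with (b), (c) and (e) are, respectively, Proposition 3.2, Corollary 3.1 and Proposition 3.3 of Rozonoyer et al. The equivalence with (d) is their concluding claim about ranking sequences.

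**Corollary 3.1 (Separation of ARR from DEs).** *Any infinite-capacity ARR with $\operatorname{rank}(E')=m$ can solve every complete ranking task on $k$ documents, using docIDs of length $\lceil\log_m k\rceil$. In particular, hidden dimension $1$ suffices for every $k$, while a DE needs dimension $k-1$.*

*Proof.* Give the documents distinct docIDs in $V^L$, where $L=\lceil\log_m k\rceil$. For each query, put the unused strings at the end of its ordering and apply (d). Different queries have different contexts, so the choices of hidden vectors do not conflict. For $n=1$, two tokens with $e_0=0$ and $e_1=1$ give $\operatorname{rank}(E')=2$. The DE claim is Proposition 3.1. ∎

***Remark:*** *DocIDs may instead have variable length and end in a stop token. The rank condition still characterizes the ability to produce all positive distributions over such strings. For orderings, however, it matters that (d) ranks all of $V^L$: a particular set of docIDs can be freely ranked without the condition. Appendix A.2 proves both statements.*

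## 4. Comparison with Earlier Proofs

| Proof | Applied to | What it rests on |
|---|---|---|
| Rozonoyer et al., DE bound | Distances, bound about $k/2$ | Skala's count of distance permutations |
| Rozonoyer et al., rank condition | Logits | A Radon-type argument in seven displayed steps, invoked twice |
| Almendra-Hernández and Martínez-Sandoval | Distances, sharp bound | Helly's theorem |
| Wang et al. | Inner products and distances, sharp bound | VC dimensions of halfspaces and of balls |
| This paper | Logits and distances, sharp bound | The definition of linear dependence |

The Helly and VC proofs are short once those theorems are granted. Their standard proofs go through Radon's argument and then need more: an induction for Helly's theorem, or a passage from balls to halfspaces for the VC bound.

Radon's argument itself is the closest relative of Lemma 3.1. It splits an affine dependence into two sides, shows that the sides have equal total weight, and compares their weighted scores using a threshold or extreme values. In our proof the anchor's own score is the threshold, so the ordering directly gives the sign of every term. Reversing the ordering disposes of the offsets $b_i$, which is why distances need no further geometry.

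## 5. Conclusion

If affine scores realize every ordering, then any set of the other items can be placed above a fixed anchor, and this forces the embedding differences to be linearly independent. A DE must meet this requirement for its $k$ documents. An ARR must meet it only for its $m$ tokens, and the chain rule does the rest. As in the original result, the ARR statements concern the output layer and place no bound on the network that computes $\varphi$.

## A. Proofs

### A.1 Proof of Proposition 3.2

Take token $0$ as the anchor, and let $A$ be the matrix with rows $e_i-e_0$ for $1\le i\le m-1$. Subtracting the anchor's row of $E'$ from the other rows gives

$$\begin{bmatrix}e_0^{\top}&1\\ A&\mathbf 0\end{bmatrix},$$

so (a) says exactly that the rows of $A$ are linearly independent.

**(a) ⇒ (b).** The map $A:\mathbb R^n\to\mathbb R^{m-1}$ is onto. Given a target $p$, choose $\varphi(c)$ with $\langle e_i-e_0,\varphi(c)\rangle=\ln(p_i/p_0)$ for all $i$. Then $P(\cdot\mid c)$ is proportional to $p$, hence equal to it.

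**(b) ⇒ (c).** Given a target $p$, let $p(w)>0$ be the total mass of the strings that begin with $w$. At each context $(q,w)$ with $|w|<L$, produce the token distribution $v\mapsto p(wv)/p(w)$. Along any string in $V^L$, the product of these ratios telescopes to its target probability.

**(c) ⇒ (d).** Choose positive probabilities that decrease strictly along the ordering.

**(d) ⇒ (e).** Fix $w\in V^{L-1}$. Produce an ordering of $V^L$ in which the strings $wv$ follow the desired order of the tokens $v$. Since $P(wv\mid q)=P(w\mid q)\,P(v\mid q,w)$, the tokens have that order at context $(q,w)$.

**(e) ⇒ (a).** The tokens are ordered by their logits $\langle e_i,\varphi(c)\rangle$. By Lemma 3.1, the rows of $A$ are linearly independent. ∎

### A.2 Proof of the Remark

*Distributions.* Fix a stop token in $V$, and let $S$ be the set of finite strings in which it occurs exactly once, at the end.

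If (a) holds, the construction in (b) ⇒ (c), applied to every prefix $w$ that contains no stop token, produces any strictly positive distribution on $S$.

Conversely, let $\pi$ be a strictly positive distribution on $V$. Drawing tokens independently from $\pi$ until the stop token appears defines a strictly positive distribution on $S$. An ARR that produces this distribution has first-token distribution $\pi$. So an ARR that can produce all strictly positive distributions on $S$ satisfies (b), and hence (a).

*Orderings of a particular set of docIDs.* Take $n=1$ and three tokens $\mathtt a,\mathtt b,\mathtt{stop}$ with embeddings $0,0,1$. Then $\operatorname{rank}(E')=2<3$. Use the docIDs $w\,\mathtt{stop}$ with $w\in\{\mathtt a,\mathtt b\}^L$, and set $\varphi=0$ for the first $L$ steps. Then

$$P(w\,\mathtt{stop}\mid q)=3^{-L}\,\frac{\exp\varphi(q,w)}{2+\exp\varphi(q,w)}.$$

This is strictly increasing in $\varphi(q,w)$, which can be chosen separately for each $w$. Every ordering of these docIDs can therefore be produced. ∎
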